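# Limits of Implicit Moment Matching for Quadratic-bilinear Systems: Two Transfer Functions per Pass through the Nonlinear Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far multi-moment matching for single-input single-output quadratic-bilinear systems can go when the projection matrices are built with limited access to the nonlinear terms. A *pass* applies these terms and their adjoints to a subspace of dimension at most $r$, where $r$ also bounds the reduced order. Existing techniques match moments of two transfer functions with no pass and of three with one pass. We show that $j$ passes suffice for $2j+2$ transfer functions, provided the reduced pencil is nonsingular at the shifts. For any linear part with nonzero input and output vectors, no method can guarantee the value of the next transfer function unless $r$ is proportional to the full order $n$.

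We also find the optimal worst-case error in the multi-moments of any fixed number of further transfer functions. Here we assume a symmetric stable linear part whose eigenvalues grow like $i^\alpha$, bounded nonlinear terms, positive shifts, and $n$ larger than a constant multiple of $r$. The optimal error has order $r^{-(2j+1)\alpha}$ for deterministic methods. If $\alpha>1/2$ and $n\ge r^{1+1/(2\alpha)}$, it has order $r^{-(2j+1)\alpha-1/2}$ for randomised methods.

## 1. Introduction

The subject of this paper is the quadratic-bilinear descriptor system
$$
E\dot x=Ax+Nxu+H(x\otimes x)+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{1.1}
$$
with state $x(t)\in\mathbb R^n$ and scalar input and output. We call $(E,A,B,C)$ its linear part and $(N,H)$ its nonlinear terms. Two matrices $V,W\in\mathbb R^{n\times r}$ define a reduced system of the same form through
$$
\begin{aligned}
\hat E&=W^TEV,&\hat A&=W^TAV,&\hat H&=W^TH(V\otimes V),\\
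\hat N&=W^TNV,&\hat B&=W^TB,&\hat C&=CV.
\end{aligned}\tag{1.2}
$$
Moment matching selects $V$ and $W$ so that the first few multivariate transfer functions of the two systems agree, with some derivatives, at given points.

Gu (2011) achieved this with one-sided projections, and Benner and Breiten (2015) with two-sided ones. Ahmad et al. (2016) introduced the regular form of the transfer functions for (1.1). Yang and Jiang (2018) showed that moments of the first two symmetric transfer functions can be matched by bases that do not depend on $N$ and $H$, so that one pair $V,W$ serves every nonlinearity. Asif et al. (2019) proved this for the regular form. They also reached the third transfer function by applying $N$ and $H$ once to the linear Krylov vectors. Later work covers structured systems (Benner et al., 2023) and systems available only through operator evaluations (Gao et al., 2026). All these results are sufficient conditions. They leave open whether the third transfer function really needs $N$ and $H$, and how much one application of them can deliver.

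We answer both questions for any number $j$ of such applications, which we call passes.

- With $j$ passes one can match the first $2j+2$ transfer functions, under the usual nonsingularity condition (Theorem 3.2). One pass therefore gives four.
- If $B,C\ne0$ and $n>4(2j+1)(j+1)(r+1)$, no method with $j$ passes and $r$ vectors matches transfer function number $2j+3$ for all nonlinear terms. Its worst-case error is bounded below in terms of singular values of the resolvent (Theorem 4.2).
- For symmetric linear parts of diffusion type and bounded nonlinear terms, this bound is attained up to constants. Under further conditions on the spectrum and on $n$, randomisation gains exactly a factor $r^{-1/2}$ (Theorem 5.4). For $j=0$, this gain requires $V\ne W$ (Theorem 5.5).

Several of our tools are borrowed. Theorem 3.2 is a tree version of the doubling property of two-sided projection, which is known for bilinear systems (Breiten and Damm, 2010) and, in perturbation theory, as Wigner's $2n+1$ rule. The lower bounds use a resisting oracle (Nemirovsky and Yudin, 1983) and Gaussian conditioning, as in matrix-vector query complexity (Simchowitz et al., 2018). For related bounds in that area see Chewi et al. (2023), Kacham and Woodruff (2023) and Dereziński et al. (2026).

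The upper bounds draw on iterated Galerkin methods (Sloan, 1976) and on Monte Carlo methods for integral equations, where a gain of half an order is classical (Heinrich and Mathé, 1993; Heinrich, 1998). Balabanov and Nouy (2019) use random corrections to evaluate the output of a given reduced model. Here the gain has to come from the projection (1.2) itself. We know of no earlier lower bounds or optimal rates for moment matching in terms of access to $N$ and $H$.

Section 2 fixes the notation and states the problems. Section 3 treats exact matching, Section 4 proves the lower bounds, and Section 5 constructs methods that attain them. Section 6 gives an explicit example with a local nonlinearity.

## 2. Background

### 2.1. Transfer Functions and Trees

Let $X(s)=(sE-A)^{-1}$ and $x_1(z_1)=X(z_1)B$. For $k\ge2$, let
$$
x_k(z_1,\dots,z_k)=X(z_1+\dots+z_k)\Big(Nx_{k-1}(z_1,\dots,z_{k-1})+\sum_{i=1}^{k-1}H\big(x_{k-i}(z_{i+1},\dots,z_k)\otimes x_i(z_1,\dots,z_i)\big)\Big). \tag{2.1}
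$$
The regular transfer functions are
$$H_k(s_1,\dots,s_k)=Cx_k(s_1,s_2-s_1,\dots,s_k-s_{k-1}).$$
For $k\le3$ these are the functions used by Asif et al. (2019).

Fix integers $K\ge1$, $D\ge0$ and real points $\sigma_1,\dots,\sigma_m$. We call the numbers $k\sigma_i$ with $k\le K$ the *shifts*, and assume that $sE-A$ is nonsingular at them. The *multi-moments* are the derivatives of total order at most $D$ of $H_k$ at $(\sigma_i,2\sigma_i,\dots,k\sigma_i)$, for $k\le K$.

The symmetric transfer functions are the averages of $Cx_k$ over permutations of the $z_i$, so our upper bounds carry over to them. Our lower bounds use only the value $H_k(\sigma,\dots,k\sigma)$, which equals the value of the symmetric form at $(\sigma,\dots,\sigma)$. They carry over as well.

Unfolding (2.1) writes $H_k$ as a sum of tensor contractions along trees. One leaf of each tree is labelled $C$, and the other leaves are labelled $B$. There are $k-1$ inner vertices, labelled $N$ (degree two) or $H$ (degree three). One frequency $z_i$ enters at each $B$ and at each $N$. An edge carries $X(s)$, where $s$ is the sum of the frequencies that enter on its side away from $C$.

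Since $X'=-XEX$, differentiation subdivides edges by vertices labelled $E$. Thus every multi-moment is a linear combination of values of subdivided trees whose edges carry $X$ at the shifts. The trees and the coefficients do not depend on the system.

Cutting an edge $e$ splits a tree into two *branches* and writes its value as $\ell_e^TX(s_e)f_e$, where $\ell_e$ comes from the branch containing $C$. The vectors $\ell_e$ and $f_e$ are the *loads* of the two branches. We denote the load of a branch $\beta$ by $f_\beta$. We put $X_\beta=X(s_e)^T$ if $\beta$ contains $C$, and $X_\beta=X(s_e)$ otherwise, and call $X_\beta f_\beta$ the *response* of $\beta$. Each load is obtained by contracting one vertex with the responses of at most two smaller branches.

The transfer functions and multi-moments of (1.2) are given by the same trees with $X$ replaced by
$$\tilde X(s)=V\big(W^T(sE-A)V\big)^{-1}W^T.$$
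The matrix $\tilde X(s)(sE-A)$ is the identity on $\operatorname{im}V$, and $\tilde X(s)^T(sE-A)^T$ is the identity on $\operatorname{im}W$. Hence
$$
X_\beta f\in\operatorname{im}V\cap\operatorname{im}W\quad\Longrightarrow\quad\tilde X_\beta f=X_\beta f. \tag{2.2}
$$

### 2.2. Passes through the Nonlinear Terms

A *pass* on a subspace $S\subset\mathbb R^n$ returns, for all $a,b\in S$, the vectors
$$Na,\qquad N^Ta,\qquad H(a\otimes b),\qquad (I\otimes b)^TH^Ta,\qquad (b\otimes I)^TH^Ta.$$
A *$(j,r)$-method* may compute anything from the linear part. It makes $j$ successive passes on adaptively chosen subspaces of dimension at most $r$, and then returns $V,W$ with at most $r$ columns. Forming (1.2) afterwards is not counted as a pass. A randomised method may also use random numbers.

**Problem 1.** Find the largest $K$ for which a $(j,r)$-method, with $r$ independent of $n$, matches all multi-moments for all $N$ and $H$.

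Write $X_k(s)=(X(s)E)^kX(s)$ for integers $k\ge0$. The known result for $j=0$ and the second transfer function is the following.

**Theorem 2.1** (Asif et al., 2019, Theorem 3.2). *Let the reduced pencil be nonsingular at $\sigma$ and $2\sigma$, and let*
$$
X_k(\sigma)B\in\operatorname{im}V\quad(k\le P+Q),\qquad X_k(2\sigma)^TC^T\in\operatorname{im}W\quad(k\le Q). \tag{2.3}
$$
*Then $\partial_{s_1}^p\partial_{s_2}^qH_2(\sigma,2\sigma)$ is matched for $p\le P$ and $q\le Q$.*

Algorithm 2 of the same paper, which treats three transfer functions, has $j=1$. So does the method of Benner and Breiten (2015).

### 2.3. Approximate Moment Matching

All norms are Euclidean or spectral. We call $(N,H)$ *admissible* if $\|N\|\le1$ and $\|H(a\otimes b)\|\le\|a\|\|b\|$ for all $a,b$. The error of a reduced system is the largest absolute error in a multi-moment. The error of a method is the supremum of this quantity, or of its expectation, over admissible $(N,H)$.

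**Problem 2.** For a given linear part, find the infima $e^{\rm det}(j,r)$ and $e^{\rm ran}(j,r)$ of the errors of deterministic and of randomised $(j,r)$-methods.

Our lower bounds hold for general linear parts. We prove them sharp under the following assumption.

**Assumption A.** $E=I$, the matrix $\Lambda=-A$ is symmetric, and its ordered eigenvalues satisfy $c_1i^\alpha\le\lambda_i\le c_2i^\alpha$ with $\alpha,c_1>0$. All $\sigma_i$ are positive, $\|B\|,\|C\|\le1$, and $\|X(\sigma_1)B\|,\|CX(\sigma_1)\|\ge c_3>0$.

Standard discretisations of diffusion in $d$ space dimensions have $\alpha=2/d$, so $\alpha>1/2$ covers $d\le3$. Under Assumption A, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $j,K,D$, the points $\sigma_i$, and $\alpha,c_1,c_2,c_3$. The same holds for the thresholds in "sufficiently large". None of them depends on $n$ or $r$.

## 3. Multi-Moment Matching for the First $2j+2$ Transfer Functions

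We first note that no vector in Theorem 2.1 can be omitted.

**Lemma 3.1.** *Let $B,C\neq0$. If fixed matrices $V,W$ give the conclusion of Theorem 2.1 for $N=0$ and every $H$, then (2.3) holds.*

*Proof.* For $H(a\otimes b)=c\,(g^Ta)(h^Tb)$ we have
$$H_2(s_1,s_2)=\big(CX(s_2)c\big)\big(g^TX(s_2-s_1)B\big)\big(h^TX(s_1)B\big).$$
Let $g\perp\operatorname{im}V$, so that $\hat H=0$. Choose $c,h$ so that the outer factors are nonzero at $(\sigma,2\sigma)$. After division by these factors, the Leibniz rule shows that the derivatives of the middle factor vanish there for $p\le P$, $q\le Q$. These derivatives equal $\pm(p+q)!\,g^TX_{p+q}(\sigma)B$, which proves the first half of (2.3). The second half follows in the same way from $c\perp\operatorname{im}W$. ∎

The result for one pass, in contrast, can be improved.

**Theorem 3.2.** *Let $K=2j+2$. With $j$ passes on subspaces of dimension at most $C_jm(D+1)^{j+1}$, where $C_j$ depends only on $j$, one can compute a subspace $S_j$ of at most this dimension with the following property. If $S_j\subset\operatorname{im}V\cap\operatorname{im}W$ and the reduced pencil is nonsingular at the shifts, then all multi-moments are matched.*

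*Proof.* We use the undifferentiated trees of $H_1,\dots,H_K$, whose responses are functions of $z$. Consider the branches with at most $i$ inner vertices. Let $S_i$ be spanned by the Taylor coefficients of degree at most $D$ of their responses at the points $z=(\sigma_l,\dots,\sigma_l)$, $l\le m$. The coefficients spanning $S_0$ involve only the linear part. Those spanning $S_i$ are obtained from one pass on $S_{i-1}$.

If a branch with $i$ inner vertices does not contain $C$, its response depends on the $i+1$ frequencies that enter in it. If it contains $C$, its response depends on $i$ such frequencies and on the total frequency. In both cases it contributes at most $m(D+1)^{i+1}$ dimensions. The number of branches depends only on $j$, which gives the dimension bound.

The argument for (2.2) remains valid modulo Taylor terms of degree greater than $D$. By induction on the size of a branch, the original and reduced responses therefore agree to order $D$ for all branches with at most $j$ inner vertices.

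Each tree has at most $2j+1$ inner vertices. Start at any vertex, and move into an adjacent branch as long as one of them has more than $j$ inner vertices. The branch left behind has at most $j$, so the walk never turns back. It stops at a vertex all of whose adjacent branches have at most $j$ inner vertices. The value of the tree is the contraction of this vertex with their responses, and so it is matched to order $D$. ∎

For $j=1$ this gives four transfer functions with $O(m(D+1)^2)$ vectors. That is the order of growth with which Asif et al. (2019) treat three, when their derivative orders are equal. Under Assumption A, the nonsingularity condition holds automatically for $V=W$ of full column rank.

## 4. Lower Bounds for the Next Transfer Function

We reduce the problem to estimating a product of unknown matrices. Put
$$M=4(j+1)(r+1),\qquad \nu=(2j+1)M+1.$$
Let $G_1\in\mathbb R^{M\times1}$, $G_2,\dots,G_{2j+1}\in\mathbb R^{M\times M}$ and $G_{2j+2}\in\mathbb R^{1\times M}$, and let
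$$p=G_{2j+2}\cdots G_1\in\mathbb R.$$
A right query $a$ to $G_k$ returns $G_ka$, and a left query $b$ returns $G_k^Tb$.

**Lemma 4.1.** *Suppose that an algorithm runs $j$ rounds, and in each round simultaneously poses $r$ right and $r$ left queries to every $G_k$. In a closing round it poses $r$ left queries to $G_{j+1}$ and $r$ right queries to $G_{j+2}$, and is told all the other matrices. Then, over inputs with all $\|G_k\|\le1$:*

1. *a deterministic algorithm has worst-case error at least $1$ in estimating $p$;*
2. *a randomised algorithm has worst-case expected error at least $c(j)\,r^{-1/2}$, where $c(j)>0$.*

*Proof of 1.* Take $G_k=g_kg_{k-1}^T$, where $g_0=g_{2j+2}=1$ and $g_1,\dots,g_{2j+1}$ are unit vectors in $\mathbb R^M$. We fix $g_i$ and $g_{2j+2-i}$ when the queries of round $i\le j$ have been posed, and $g_{j+1}$ when the closing queries have been posed. Each $g_k$ is chosen orthogonal to all left queries to $G_k$ and all right queries to $G_{k+1}$ posed so far. There are at most $2(j+1)r<M$ of these.

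In round $i$, the answer $g_k(g_{k-1}^Ta)$ is zero if $i\le k-1\le 2j+2-i$. The answer $g_{k-1}(g_k^Tb)$ is zero if $i\le k\le2j+2-i$. All other answers involve only vectors that are already fixed, so the construction is consistent.

Every query to $G_{j+1}$ is answered by zero. Changing the sign of this matrix therefore changes no answer, but it changes $p$ from $1$ to $-1$.

*Proof of 2.* Let all entries be independent $\mathcal N(0,1/M)$ variables. We fix the random numbers of the algorithm and extend it arbitrarily to inputs of large norm.

Let $R_k$ and $L_k$ be the orthogonal projectors onto the complements of the right and left queries made to $G_k$ so far. Conditionally on the answers, the matrices are independent, and
$$
G_k=\text{a known matrix}+L_kG_k^{\rm new}R_k \tag{4.1}
$$
in distribution, where $G_k^{\rm new}$ is a fresh Gaussian matrix. This follows by induction over the rounds. The next queries are determined by the past answers, and orthogonal components of a Gaussian matrix are independent.

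Put $a_0=b_0=1$, $a_i=G_ia_{i-1}$ and $b_i=G_{2j+3-i}^Tb_{i-1}$. In round $i\le j$ we grant the two extra queries that reveal $a_i$ and $b_i$. Each matrix then receives at most $M/4$ queries on either side. Consequently, any two of the projectors that act on $\mathbb R^M$ have a product of trace at least $M/2$.

Using the projectors after round $i$, define
$$\varphi_i=\|R_{i+1}a_i\|^2,\qquad \chi_i=\|L_{2j+2-i}b_i\|^2,$$
so that $\varphi_0=\chi_0=1$. Condition on the answers before round $i$. The queries of round $i$ are then fixed, and hence so is the projector in $\varphi_i$. By (4.1), $a_i$ is Gaussian with covariance $\varphi_{i-1}L_i/M$. The conditional mean of $\varphi_i$ is therefore at least $\varphi_{i-1}/2$, and likewise that of $\chi_i$ is at least $\chi_{i-1}/2$. The two variables are conditionally independent, since they depend on different matrices. Thus
$$\mathbb E\,\varphi_j\chi_j\ge4^{-j}.$$

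The closing round changes neither $R_{j+1}$ nor $L_{j+2}$. After it,
$$p=(G_{j+2}^Tb_j)^T(G_{j+1}a_j)$$
is the inner product of two conditionally independent Gaussian vectors with covariances $\chi_jR_{j+2}/M$ and $\varphi_jL_{j+1}/M$. Its conditional variance is at least the trace of the product of these covariances, hence at least $\varphi_j\chi_j/(2M)$.

Draw a second input independently from the same conditional distribution, and let $p'$ be its product. Then $\mathbb E(p-p')^2\ge4^{-j}/M$. Rotation invariance gives
$$\mathbb Ep^2=M^{-1},\qquad \mathbb Ep^4=3(1+2/M)^{2j+1}M^{-2}\le5M^{-2}.$$
Hence $\mathbb E(p-p')^4\le80M^{-2}$, and Hölder's inequality yields
$$\mathbb E|p-p'|\ge\frac{\big(\mathbb E(p-p')^2\big)^{3/2}}{\big(\mathbb E(p-p')^4\big)^{1/2}}\ge\frac{8^{-j}}{9\sqrt M}.$$

It remains to bound the norms. We have $\mathbb E\|G_k\|\le2$ (Davidson and Szarek, 2001). So the event that some matrix of either input has norm above $t$ has probability at most $8(j+1)/t$. By the Cauchy–Schwarz inequality, for a suitable $t=t(j)$ this event contributes at most $8^{-j}/(18\sqrt M)$ to $\mathbb E|p-p'|$. The algorithm returns the same estimate $\hat p$ for both inputs, so
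$$\mathbb E\big[|p-\hat p|\,\mathbf 1\{\max_k\|G_k\|\le t\}\big]\ge\frac{8^{-j}}{36\sqrt M}.$$
Averaging over the random numbers of the algorithm and rescaling the matrices by $1/t$ completes the proof. ∎

Such a product can be embedded in a system with any prescribed linear part.

**Theorem 4.2.** *Let $B,C\ne0$, $n\ge\nu$ and $\kappa=2j+3$. Let $\sigma$ be real, with $sE-A$ nonsingular at $\sigma,2\sigma,\dots,\kappa\sigma$. Denote by $\mu_k$ the $\nu$-th largest singular value of $X(k\sigma)$, and put*
$$\gamma=(\kappa-1)^{-(\kappa-1)}\,\|X(\sigma)B\|\,\|CX(\kappa\sigma)\|\prod_{k=2}^{\kappa-1}\mu_k>0.$$
*The worst-case error of a $(j,r)$-method in the value $H_\kappa(\sigma,\dots,\kappa\sigma)$ is at least $\gamma$ if the method is deterministic, and at least $c(j)\gamma r^{-1/2}$ if it is randomised. The same bounds hold for any estimate computed from the linear part, the passes and the reduced matrices.*

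*Proof.* Let $v=X(\sigma)B$, $w=X(\kappa\sigma)^TC^T$ and $Y_1=v/\|v\|$. For $k=2,\dots,\kappa-1$, choose $Y_k\in\mathbb R^{n\times M}$ with orthonormal columns that are orthogonal to $Y_1,\dots,Y_{k-1}$ and lie in the span of the $\nu$ leading left singular vectors of $X(k\sigma)$. This is possible because there are at most $2jM+1=\nu-M$ orthogonality constraints. Define
$$Z_k=\mu_k(k\sigma E-A)Y_k\quad(2\le k<\kappa),\qquad Z_\kappa=w/\|w\|.$$
All $Z_k$ have norm at most one. If all $\|G_k\|\le1$, the pair
$$
N=\frac1{\kappa-1}\sum_{k=1}^{\kappa-1}Z_{k+1}G_kY_k^T,\qquad H=0 \tag{4.2}
$$
is therefore admissible. From $NY_k=Z_{k+1}G_k/(\kappa-1)$ and $X(k\sigma)Z_k=\mu_kY_k$ we obtain
$$H_\kappa(\sigma,\dots,\kappa\sigma)=w^TNX((\kappa-1)\sigma)\cdots X(2\sigma)Nv=\gamma\,p.$$

A pass on $S$ is simulated by the right queries $Y_k^Ta$ and the left queries $Z_{k+1}^Ta$ to $G_k$, with $a$ running through a basis of $S$. The matrix $\hat N$ is a linear combination of the terms $(W^TZ_{k+1})G_k(Y_k^TV)$. It is determined by a closing round whose left queries are the columns of $Z_{j+2}^TW$ and whose right queries are the columns of $Y_{j+2}^TV$. Lemma 4.1 now gives both bounds. ∎

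Theorems 3.2 and 4.2 show that the answer to Problem 1 is $K=2j+2$. In particular, bases that are independent of $N$ and $H$ cannot match the third transfer function for all nonlinear terms unless $r>(n-5)/4$.

**Remark 1.** The obstruction also occurs in purely quadratic systems. Let $N_0$ be the matrix in (4.2), and take $N=0$ and $H(a\otimes b)=(Y_1^Tb)N_0a$. At $z=(\sigma,\dots,\sigma)$ the vectors $x_2,\dots,x_{\kappa-1}$ are orthogonal to $Y_1$, so only the term $i=1$ survives in (2.1). The proof then applies with $\gamma$ multiplied by $\|v\|^{\kappa-1}$.

## 5. Optimal Approximation of the Higher Transfer Functions

Assumption A holds throughout this section. We use the subdivided trees of all multi-moments, which have $O(1)$ branches in total. The loads $f_\beta$, $\ell_e$ and $f_e$ are those of the original system, and $\Delta=\tilde X-X$.

**Lemma 5.1.** *Let $(N,H)$ be admissible, let $\|\tilde X\|\lesssim1$ at the shifts, and put $\eta=\max_\beta\|\Delta_\beta f_\beta\|$. Replacing $X$ by $\tilde X$ changes each load by $O(\eta)$. It changes the value of each tree by*
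$$\sum_e\ell_e^T\Delta(s_e)f_e+O(\eta^2).$$

*Proof.* Insert $X+\Delta$ on every edge and expand. All vertices and edge matrices have norm $O(1)$.

Every term in the change of a load has an outermost edge carrying $\Delta$. The branch $\beta$ behind that edge is unperturbed, so the term contains the factor $\Delta_\beta f_\beta$.

In the change of a tree value, the terms with exactly one $\Delta$ give the displayed sum. In any other term, select two edges carrying $\Delta$ at maximal distance from each other. Their outer branches are disjoint and unperturbed, and so supply two factors of norm at most $\eta$. ∎

Let $\Phi$ be the span of the first $\rho$ eigenvectors of $\Lambda$, and put $\varepsilon=\rho^{-\alpha}$. For a subspace $S$, let $X^S$ denote $\tilde X$ when $V=W$ is a basis of $S$. For $s\ge0$,
$$f^TX^S(s)f=\max_{x\in S}\big(2f^Tx-x^T(sI+\Lambda)x\big).$$
If $S\supset\Phi$, it follows that $0\preceq X^\Phi\preceq X^S\preceq X$, and therefore
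$$
\|X(s)-X^S(s)\|\le1/\lambda_{\rho+1}\lesssim\varepsilon. \tag{5.1}
$$

We now define a new sequence of subspaces by
$$
S_0=\Phi,\qquad S_{i+1}=S_i+\operatorname{span}_\beta\{X_\beta f_\beta^{\,i}\}, \tag{5.2}
$$
where $f^{\,i}_\beta$ are the loads computed with $X^{S_i}$ in place of $X$. Every response in that computation lies in $S_i$, so one pass on $S_i$ determines all the $f_\beta^{\,i}$. Moreover, $\dim S_j\le\rho+O(1)$.

**Lemma 5.2.** *For admissible $(N,H)$ there are vectors $f_\beta^\circ$ with $\|f_\beta^\circ\|\lesssim\varepsilon^j$ and the following property. If $S_j\subset\operatorname{im}V\cap\operatorname{im}W$ and $\|\tilde X\|\lesssim1$ at the shifts, then the error of the reduced system is at most a constant times*
$$
\sum_e\big|(\ell_e^\circ)^T\Delta(s_e)f_e^\circ\big|+\sum_\beta\|\Delta_\beta f_\beta^\circ\|^2. \tag{5.3}
$$
*Here $\ell_e^\circ,f_e^\circ$ are the vectors belonging to the two branches at $e$. They do not depend on $V$ and $W$.*

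*Proof.* We show by induction that there are vectors $g_\beta^i$ with $X_\beta g^i_\beta\in S_i$ and $\|f_\beta-g_\beta^i\|\lesssim\varepsilon^i$. For $i=0$, take $g^0_\beta=0$. Given $g_\beta^i$, relations (2.2) and (5.1) yield
$$\|(X_\beta^{S_i}-X_\beta)f_\beta\|=\|(X_\beta^{S_i}-X_\beta)(f_\beta-g_\beta^i)\|\lesssim\varepsilon^{i+1}.$$
By Lemma 5.1, $\|f_\beta-f_\beta^{\,i}\|\lesssim\varepsilon^{i+1}$, so we may take $g_\beta^{i+1}=f_\beta^{\,i}$.

Put $f_\beta^\circ=f_\beta-g_\beta^j$. By (2.2), $\Delta_\beta g^j_\beta=0$. Each load in Lemma 5.1 can therefore be replaced by $f_\beta^\circ$, which gives (5.3). ∎

For the one-sided projection onto $S_j$, the bound (5.3) is $O(\varepsilon^{2j+1})$. To do better, we would like to sample the omitted part of the resolvent without bias. This requires the sampled directions to be amplified, but rescaling the columns of $V$ or $W$ does not change $\tilde X$. We obtain the amplification by adding rapidly decaying modes to $V$ and $W$ with opposite signs.

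**Lemma 5.3.** *Let $\alpha>1/2$, let $\rho$ be sufficiently large, and let $n\ge4\rho^{1+1/(2\alpha)}$. For every $S\supset\Phi$ with $\dim S\le2\rho$, there are random matrices $V,W$ with $O(\rho)$ columns, constructed from $A$ and $S$ alone, such that $S\subset\operatorname{im}V\cap\operatorname{im}W$ and the following holds at every shift $s$. The reduced pencil is nonsingular, $\|\tilde X(s)\|\lesssim1$, and for all fixed unit vectors $a,b$,*
$$
\mathbb E|a^T\Delta(s)b|\lesssim\varepsilon\rho^{-1/2},\qquad \mathbb E\|\Delta(s)a\|^2+\mathbb E\|\Delta(s)^Ta\|^2\lesssim\varepsilon^2. \tag{5.4}
$$

*Proof.* **Construction.** The $\Lambda$-orthogonal complement of $S$ has an orthonormal basis $\psi_1,\psi_2,\dots$ with $\psi_i^T\Lambda\psi_l=\theta_i\delta_{il}$ and nondecreasing $\theta_i$. This complement is a subspace of $\Phi^\perp$ of codimension at most $\rho$. Interlacing gives $\lambda_{\rho+i}\le\theta_i\le\lambda_{2\rho+i}$, so $\theta_i\asymp(\rho+i)^\alpha$. By $\Lambda$-orthogonality,
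$$
X(0)=X^S(0)+\sum_i\psi_i\psi_i^T/\theta_i. \tag{5.5}
$$

Let $q$ be the least integer with $2^{\alpha q}\ge\sqrt\rho$. For $0\le k<q$, put
$$n_k=2^k\rho,\qquad\rho_k=\lceil2^{(1-2\alpha)k}\rho\rceil,\qquad t_k=n_k/\rho_k\in[1,4^{\alpha k}].$$
Since $\alpha>1/2$, we have $\sum_k\rho_k\lesssim\rho$.

Group the first vectors $\psi_i/\sqrt{\theta_i}$ into consecutive blocks $F_0,\dots,F_{q-1},F_0',\dots,F_{q-1}'$, where $F_k$ and $F_k'$ have $n_k$ columns each. There are enough vectors, because $2(2^q-1)\rho\le n-2\rho$. Then
$$\|F_k\|^2,\ \|F'_k\|^2\lesssim\varepsilon2^{-\alpha k},$$
and all indices $i$ after the block $F_{q-1}$ satisfy $1/\theta_i\lesssim\varepsilon\rho^{-1/2}$.

Let $O_k,O_k'\in\mathbb R^{n_k\times\rho_k}$ be independent and uniformly distributed among matrices with orthonormal columns. Define
$$
V_k=\sqrt{t_k}\,F_kO_k+\sqrt{t_k-1}\,F_k'O_k',\qquad W_k=\sqrt{t_k}\,F_kO_k-\sqrt{t_k-1}\,F_k'O_k'. \tag{5.6}
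$$
With a basis $U$ of $S$, let $V=[U,V_0,\dots,V_{q-1}]$ and $W=[U,W_0,\dots,W_{q-1}]$. Different blocks are $\Lambda$-orthogonal, and $W_k^T\Lambda V_k=t_kI-(t_k-1)I=I$. Hence
$$\tilde X(0)=X^S(0)+T,\qquad T=\sum_kV_kW_k^T.$$

**Estimates at $s=0$.** Let $\Omega=t_kO\bar O^T$ with $O,\bar O\in\{O_k,O'_k\}$. Its mean is $I$ if the two factors are the same, and zero otherwise. For unit vectors $a,b$,
$$\|\Omega\|=t_k,\qquad\mathbb E\|\Omega a\|^2=t_k,\qquad\operatorname{Var}(a^T\Omega b)\le2/\rho_k.$$
For independent factors the variance equals $1/\rho_k$. For equal factors, $a^TOO^Ta$ is a beta variable with variance at most $2\rho_k/n_k^2$, and polarisation gives the bound.

The matrix $V_kW_k^T$ is a sum of four terms $F\Omega\bar F^T$ with $F,\bar F\in\{F_k,F_k'\}$ and coefficients of modulus at most one. It acts within $\operatorname{im}[F_k,F'_k]$, and these spaces are mutually orthogonal. Therefore
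$$
\begin{aligned}
\|T\|&\lesssim\max_k t_k\varepsilon2^{-\alpha k}\le\varepsilon\sqrt\rho,\\
\mathbb E\|Ta\|^2+\mathbb E\|T^Ta\|^2&\lesssim\max_kt_k\varepsilon^24^{-\alpha k}\le\varepsilon^2,\\
\operatorname{Var}(a^TTb)&\lesssim\max_k\varepsilon^24^{-\alpha k}/\rho_k\le\varepsilon^2/\rho.
\end{aligned}
$$
The mean
$$\mathbb ET=\sum_k\big(F_kF_k^T-(1-1/t_k)F_k'F_k'^T\big)$$
differs from the sum in (5.5) by $O(\varepsilon\rho^{-1/2})$ in norm, and that sum has norm $O(\varepsilon)$. So $\Delta_0=\Delta(0)$ satisfies (5.4), and $\|\Delta_0\|\lesssim\rho^{1/2-\alpha}$ for every realisation.

**Estimates at the shifts.** Put $\Gamma=(I+sX(0))^{-1}$, a symmetric matrix of norm at most one. For large $\rho$, the matrix $\tilde\Gamma=(I+s\tilde X(0))^{-1}$ exists and has norm at most two. The reduced pencil is then nonsingular, because
$$\det\big(W^T(sI+\Lambda)V\big)=\det(W^T\Lambda V)\det\big(I+s\tilde X(0)\big).$$
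From $sX(s)=I-\Gamma$ and $s\tilde X(s)=I-\tilde\Gamma$, we obtain $\|\tilde X(s)\|\lesssim1$ and
$$\Delta(s)=\tilde\Gamma\Delta_0\Gamma=\Gamma\Delta_0\tilde\Gamma=\Gamma\Delta_0\Gamma-s\Gamma\Delta_0\tilde\Gamma\Delta_0\Gamma.$$
The first two expressions give the second bound in (5.4). The last gives
$$|a^T\Delta(s)b|\le|(\Gamma a)^T\Delta_0\Gamma b|+2s\|\Delta_0^T\Gamma a\|\,\|\Delta_0\Gamma b\|.$$
Since $\Gamma$ is deterministic, the expectation is $O(\varepsilon\rho^{-1/2}+\varepsilon^2)$. Finally, $\varepsilon\le\rho^{-1/2}$. ∎

We can now solve Problem 2.

**Theorem 5.4.** *Let Assumption A hold, let $K\ge2j+3$, and let $r$ be sufficiently large.*

1. *If $n>4(2j+1)(j+1)(r+1)$, then*
$$e^{\rm det}(j,r)\asymp r^{-(2j+1)\alpha}.$$
2. *If $\alpha>1/2$ and $n\ge r^{1+1/(2\alpha)}$, then*
$$e^{\rm ran}(j,r)\asymp r^{-(2j+1)\alpha-1/2}.$$

*Proof.* In both cases $n\ge\nu$ for large $r$. Apply Theorem 4.2 with $\sigma=\sigma_1$. We have $\mu_k=(k\sigma+\lambda_\nu)^{-1}\asymp r^{-\alpha}$ and $\|CX(\kappa\sigma)\|\ge c_3/\kappa$. This proves the lower bounds.

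For the upper bounds, take $\rho=\lfloor cr\rfloor$ with a constant $c\le1/4$ so small that all subspaces and bases have dimension at most $r$. In part 1, let $V=W$ be a basis of $S_j$. By (5.1) and (5.3), the error is $O(\varepsilon^{2j+1})$.

In part 2, apply Lemma 5.3 with $S=S_j$. The vectors $f_\beta^\circ$ do not depend on the random matrices. By (5.3) and (5.4), the expected error is
$$O(\varepsilon^{2j+1}\rho^{-1/2}+\varepsilon^{2j+2})=O(r^{-(2j+1)\alpha-1/2}).\qquad∎$$

Algorithm 1 collects the steps.

> **Algorithm 1.** Projection with $j$ passes and optimal error order
>
> *Input:* a system satisfying Assumption A, the points $\sigma_i$, and $K,D,j,\rho$.
>
> 1. Let $S_0$ be the span of the first $\rho$ eigenvectors of $-A$.
> 2. For $i=0,\dots,j-1$, make one pass on $S_i$ and form $S_{i+1}$ by (5.2).
> 3. Let $V=W$ be a basis of $S_j$.
> 4. In the randomised version, append the blocks (5.6) to $V$ and $W$.
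> 5. Return the reduced matrices (1.2).

The algorithms of Asif et al. (2019) end by merging $V$ and $W$ into a single basis. For $j=0$, such a step rules out any gain in order from randomisation.

**Theorem 5.5.** *Let Assumption A hold, let $K\ge3$, and let $n/r$ be sufficiently large. Every randomised $(0,r)$-method with $V=W$ has error $\gtrsim r^{-\alpha}$.*

*Proof.* Let $\sigma=\sigma_1$, $v=X(\sigma)B$ and $w=X(3\sigma)C^T$, and define $\tilde v,\tilde w$ likewise with $\tilde X$. For a unit eigenvector $g$ of $\Lambda$, take $H=0$ and
$$N_\pm=\tfrac12\big(gv^T/\|v\|\pm wg^T/\|w\|\big).$$
The two values of $H_3(\sigma,2\sigma,3\sigma)$ differ by
$$\tfrac12\|v\|\|w\|\,g^TX(2\sigma)g+O(|g^Tv|\,|g^Tw|).$$
The two reduced values differ by $O\big(g^T\tilde X(2\sigma)g+|g^T\tilde v|\,|g^T\tilde w|\big)$.

Sum over the eigenvectors with indices $J+1,\dots,2J$, where $2J\le n$. The main terms add up to at least a constant times $J^{1-\alpha}$. Since $0\preceq\tilde X\preceq X$ and $\operatorname{rank}\tilde X\le r$, we have $\sum_gg^T\tilde X(2\sigma)g\lesssim rJ^{-\alpha}$. Each $x\in\{v,w,\tilde v,\tilde w\}$ satisfies $x^T\Lambda x\lesssim1$, so $\sum_g(g^Tx)^2\lesssim J^{-\alpha}$. The remaining terms therefore add up to $O(J^{-\alpha})$.

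Take $J$ to be a large constant multiple of $r$. For every realisation of $V$, the average error over these $2J$ systems is then $\gtrsim r^{-\alpha}$. Since $V$ does not depend on $N$, one of the systems has expected error $\gtrsim r^{-\alpha}$. ∎

## 6. Example: A Heat Equation with a Local Bilinear Term

The matrices in (4.2) are nonlocal. For $j=0$, the deterministic lower bound already appears for a pointwise reaction coefficient. Consider
$$\dot x=(L_n-I)x+\operatorname{diag}(h)\,xu+Bu,\qquad y=B^Tx,\qquad B=n^{-1/2}(1,\dots,1)^T,$$
where $L_n$ is the periodic second difference matrix with mesh width $1/n$, and $\|h\|_\infty\le1$. Assumption A holds with $\alpha=2$.

Let $\sigma>0$ and $n=2rl$ with an integer $l\ge2$. Let $V,W\in\mathbb R^{n\times r}$ be any fixed bases with $B\in\operatorname{im}V$, as (2.3) requires, and with reduced pencil nonsingular at $\sigma,2\sigma,3\sigma$.

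Divide the grid into $2r$ cells of $l$ points. On cell $k$, let $h$ take the values $\xi_k\sin(\pi i/l)$ for $0\le i<l$. Choose $\xi$ to be a vertex of the polytope
$$\{\xi\in[-1,1]^{2r}:W^Th=0\}.$$
There are at most $r$ equality constraints, so at least $r$ coordinates of $\xi$ equal $\pm1$. Hence $\|h\|^2\ge rl/2=n/4$. Each half sine wave is a Dirichlet eigenvector on its cell, which gives
$$-h^TL_nh=4n^2\sin^2\!\big(\tfrac{\pi}{2l}\big)\|h\|^2\le4\pi^2r^2\|h\|^2.$$

We have $\tilde X(s)B=B/(1+s)$ and $\tilde X(s)h=0$. By (2.1), all reduced transfer functions after the first vanish identically, so the Volterra series of the reduced system is linear. For the original system, the inequality $h^TX(2\sigma)h\ge\|h\|^4/\big(h^TX(2\sigma)^{-1}h\big)$ gives
$$H_3(\sigma,2\sigma,3\sigma)=\frac{h^TX(2\sigma)h}{n(1+\sigma)(1+3\sigma)}\ge\frac1{4(1+\sigma)(1+3\sigma)(1+2\sigma+4\pi^2r^2)}.$$

Thus no such fixed bases achieve a worst-case error of smaller order than $r^{-2}$. For large $r$ and $n\ge r^{5/4}$, the random bases of Algorithm 1 achieve expected error $O(r^{-5/2})$ for every $h$, again without using $h$. One pass removes the error in the third and fourth transfer functions altogether.

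## 7. Conclusion

With a reduced order independent of $n$, bases built from $j$ passes through the nonlinear terms can be guaranteed to match exactly $2j+2$ transfer functions. The result of Asif et al. (2019) for bases independent of $N$ and $H$ is therefore optimal, while their result for one pass extends by one transfer function and no further. For symmetric linear parts with power-law spectra and bounded nonlinear terms, we also obtained the optimal error order beyond this range.

These rates concern multi-moments at fixed points and treat computations with the linear part as free. Time-domain error bounds, stability of the randomised models, the randomised rate for $\alpha\le1/2$, and nonlinear terms whose norms grow with $n$, such as convection, remain to be studied.
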